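\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{dfn}{Definition}

\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Estimating Trees when the Filter is Unknown: Identifiability under Ascertainment Bias with Exponentially Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Likelihood analyses of morphological characters correct for ascertainment bias by supposing that the rule for recording a character is known, and that it discards only constant or parsimony-noninformative patterns. The rule actually followed is seldom known. It may depend on particular taxa, or on the tree the investigator expects to find.

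We prove that for generic parameters of the $k$-state general Markov model on $n$ taxa, with $n$ large, the tree is identifiable without knowledge of this rule. The probability of recording a pattern may follow any log-linear model in up to $c\,k^n/n^3$ integer-valued statistics, with both the statistics and their coefficients unknown. Since $k^n$ statistics can disguise any tree as any other, this is optimal up to a factor of order $n^3$. The unfiltered distribution is also determined, up to factors involving a single taxon or a single cherry. In particular, the tree remains identifiable when characters are chosen by their fit to unknown, and possibly wrong, guide trees. Genericity is needed: under the symmetric 2-state model a filter taking only two values can hide the tree.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A morphological data matrix is assembled by someone who decides, for each candidate character, whether it deserves a column. The characters analyzed are therefore a biased sample of those that evolution produced. The usual remedy is to condition the likelihood on the event that a character is recorded. Following \citet{Fel92}, \citet{Lewis} took this event to be that the character varies, and \citet{Nyl} took it to be that the character is parsimony-informative. \citet{AHR} justified both corrections. They showed that under the general Markov model the parsimony-informative patterns determine any tree with at least eight taxa, along with its numerical parameters.

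These corrections presume that we know how characters were chosen. As \citet{AHR} point out, we rarely do. Matrices are enriched for characters believed to be useful, and in the survey of \citet{PW} less than a fifth of studies stated their criteria for exclusion. The true rule may be probabilistic, and may pay more attention to some taxa than to others. It may also favor characters that agree with an accepted classification. This last possibility is the most troubling, since it writes a second tree into the data. Similar concerns arise for molecular markers discovered in a panel of individuals, and for alignments from which apparently homoplastic sites have been removed.

Thus the question behind the work on filtered data is whether the tree can be recovered when the filter is unknown. Recall that a parameter is \emph{identifiable} if it is determined by the distribution of the data. If two trees, each with a suitable filter, produce the same distribution of recorded characters, then no amount of data will distinguish them. An unrestricted filter can turn any positive distribution into any other, so something must be assumed. We ask how little will do.

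\medskip

We show that it is enough to bound the number of independent values the filter takes, and that the bound can be nearly as large as the number of patterns. There are $k^n$ patterns of $k$ states on $n$ taxa. Suppose the probability of recording a pattern is log-linear in at most $c\,k^n/n^3$ integer-valued statistics, or simply takes at most that many values. Then the tree is identifiable for generic parameters of the general Markov model. Nothing else about the filter need be known. It need not treat taxa symmetrically, and it may have been designed by someone who knows the true tree and its parameters. We also describe what remains undetermined about the numerical parameters. Finally, we show that a single taxon that played no part in the choice of characters is enough to identify the tree, whatever positive filter acted on the others.

Earlier identifiability results that we know of concern filters that are known, or nearly so. The unfiltered case is due to \citet{Steel} and \citet{Chang}. \citet{AR08} treat invariable sites, which amount to an unknown reweighting of the $k$ constant patterns. \citet{TG} discuss likelihood corrections when known classes of patterns are omitted. Large mixture models are generically identifiable \citep{RS,KS}, and a filter that is a short sum of product functions turns the model into a mixture. However, the components of that mixture are not generic, and even a two-valued filter need not be such a sum. Outside phylogenetics, \citet{ED} use the constraints of a discrete model to undo selection on some of its variables, \citet{Dai} study latent Gaussian models under selection on linear scores, and \citet{LMZ} estimate exponential families truncated to unknown sets.

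The method of \citet{AHR} recovers missing probabilities from determinants whose other entries are known. It is not available here, since every entry has been multiplied by an unknown number. We instead study multiplicative relations among pattern probabilities, and prove that the entrywise ratio of two generic tree distributions is either of a very simple form or has a great many multiplicatively independent entries.

Several limitations should be kept in mind. Our theorems concern generic parameters, so they do not pass to submodels such as Lewis's M$k$. For M2 the conclusion is in fact false, and for M$k$ with $k\ge3$ we leave the question open. We have not computed the constants, and the number of taxa our proof requires is not small. We also do not address variation of rates among characters, or how many characters are needed for accurate inference.

\section{Filtered models}

An \emph{$n$-taxon tree} $T$ is an unrooted tree with leaves labeled by $n$ taxa and no node of valence 2. It is \emph{binary} if all internal nodes have valence 3. Deleting an edge divides the taxa into two sets, which we call \emph{sides}. A \emph{cherry} is a side with two taxa.

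The general Markov model GM$k$ on $T$ has state space $[k]=\{1,\dots,k\}$, with $k\ge2$. Its numerical parameters are a distribution of states at a root and a Markov matrix for each edge. We assume all their entries are positive and all the matrices are non-singular. They determine a probability $p(x)>0$ for each \emph{pattern} $x\in[k]^n$ of states at the leaves. In the submodel M2 the root distribution is uniform and each matrix is symmetric, with off-diagonal entries in $(0,1/2)$.

We call GM$k$ parameters \emph{generic} if their free entries satisfy no non-trivial polynomial equation with rational coefficients. Parameters drawn from any distribution with a density are generic with probability 1.

\begin{dfn}
A \emph{filter} is a function $w:[k]^n\to[0,1]$, not identically zero, giving the probability that a character with pattern $x$ is recorded. The \emph{filtered distribution} is
$$q(x)=\frac{w(x)p(x)}{\sum_y w(y)p(y)}.$$
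The \emph{complexity} of $w$ is the number of patterns at which it vanishes, plus the rank of the multiplicative group generated by its non-zero values.
\end{dfn}

The rank of a finitely generated multiplicative group is the largest number of multiplicatively independent elements in it. Thus the rank in the definition is at most $D$ exactly when the non-zero values of $w$ can be written as
$$w(x)=\exp\big(\beta_1s_1(x)+\dots+\beta_Ds_D(x)\big)$$
for some integer-valued statistics $s_i$ and real numbers $\beta_i$. Here are some examples.

\begin{enumerate}
\item[(a)] A pattern is parsimony-informative if at least two states each occur at least twice. The filter keeping exactly these patterns has complexity $O(n^{k-1})$.
\item[(b)] A positive filter taking $m$ values has complexity at most $m$. If it is a function of the number of taxa in each state and of the parsimony scores on $j$ \emph{guide trees}, then $m\le(n+1)^{k-1+j}$.
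\item[(c)] A positive filter depending only on a panel of $n-s$ taxa has complexity at most $k^{n-s}$.
\item[(d)] A product of positive factors, each depending on at most $\alpha n$ taxa, has complexity at most $\sum_{i\le\alpha n}\binom ni(k-1)^i$. For fixed $\alpha<1-1/k$ this is exponentially smaller than $k^n$.
\end{enumerate}
When filters are applied in succession, the complexity of the result is at most the sum of their complexities.

\section{Results}

We begin with two negative results, which show what can be hoped for. The first is immediate.

\begin{prop}\label{prop:triv}
For any two trees and any numerical parameters on them, there are filters of complexity at most $k^n$ giving the same filtered distribution.
\end{prop}

Indeed, if the unfiltered distributions are $p$ and $p'$, take $w=\min(1,p'/p)$ and $w'=\min(1,p/p')$. These filters form a family of dimension only $O(n)$. A small number of nuisance parameters is therefore no guarantee of identifiability.

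\begin{prop}\label{prop:M2}
Suppose $T$ is a binary tree with $n\ge4$ that has a side with three taxa. For every choice of M2 parameters on $T$, there are M2 parameters on a different binary tree, and two positive filters each taking two values, that give the same filtered distribution.
\end{prop}

The proof is in \ref{app:M2}. Our main theorem says that for generic parameters nothing of this kind happens until the complexity is close to the bound of Proposition \ref{prop:triv}.

\begin{thm}\label{thm:main}
For each $k\ge2$ there are constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $p$ and $p'$ arise from generic GM$k$ parameters on binary $n$-taxon trees $T$ and $T'$, and let $w$ and $w'$ be any filters of complexity at most $c\,k^n/n^3$. If the two filtered distributions are equal, then $T=T'$.

If $k\ge3$, then $T'$ need not be assumed binary, nor its parameters generic.
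\end{thm}

One set of generic parameters serves for all filters at once. For large $n$ the theorem covers examples (a) and (d), example (b) with as many as $n/(2\log_k(n+1))$ guide trees, and example (c) with $s\ge3\log_kn+O(1)$. The guide trees and the panel need not be known.

For filters with a bounded number of values, the exceptional parameters may be confined to a variety, as in the definition of generic identifiability of \citet{AR08}.

\begin{cor}\label{cor:var}
Let $n\ge n_0$, and consider all filters having at most $c\,k^n/(2n^3)$ distinct values and at most that many zeros. After a proper algebraic subvariety is removed from the parameter space of each binary tree, the filtered distribution determines the tree.
\end{cor}

Complexity counts every pattern that is never recorded, and some limit on zeros is needed. For instance, a filter that insists on state 1 at some taxon hides the position of that taxon. But by applying the argument to subsets of the taxa we can handle filters that discard almost all patterns.

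\begin{cor}\label{cor:guide}
For each $k$ and $j$ there is an integer $s$ with the following property. Let $n\ge s+2$, and consider all filters that
\begin{enumerate}
\item[(i)] are functions of the state counts and the parsimony scores on some $j$ guide trees, and
\item[(ii)] are positive on each parsimony-informative pattern in which at most $s$ taxa are not in state 1.
\end{enumerate}
Then among binary trees with generic GM$k$ parameters, the filtered distribution determines the tree.
\end{cor}

So a systematist may reject every character needing more than $s$ steps on a favorite tree, and prefer the remaining informative ones according to how well they fit it. The true tree is still identifiable, even if the favorite tree is wrong and unreported.

\medskip

We turn to numerical parameters. Call a function of patterns a \emph{local product} on $T$ if it is a product of factors each depending only on one taxon or on one cherry of $T$.

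\begin{thm}\label{thm:num}
Under the hypotheses of Theorem \ref{thm:main}, if the filtered distributions are equal then $p'/p$ is a local product on $T$.
\end{thm}

Thus the unfiltered distribution and the filter are both determined up to $O(n)$ numbers. Some such ambiguity is unavoidable. Multiplying $p$ by positive functions of single taxa gives a multiple of another GM$k$ distribution on $T$, and the filter can compensate at a cost of at most $kn$ in complexity. For $k=2$ the same is true of cherry factors near 1. We do not know whether cherry factors really occur when $k\ge3$. If the family of filters in use rules out non-constant local products as ratios, then $p$ is identified. The numerical parameters then follow from \citet{Chang}, up to the choice of root and the labeling of states at internal nodes.

One step of the proof is of independent interest. It applies to small trees, and to filters of complexity as large as $k^{n-1}$.

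\begin{thm}\label{thm:one}
Let $n\ge4$ and fix a taxon $a$. Let $p$ arise from generic GM$k$ parameters on a binary tree $T$, and $p'$ from any GM$k$ parameters on any tree $T'$. Let $w$ and $w'$ be positive filters that do not depend on the state of $a$. If the filtered distributions are equal, then $T=T'$ and $p'/p$ is a local product.
\end{thm}

This is the situation when one taxon is scored only after the list of characters has been settled. The conditional distribution of its state given all the others is then free of ascertainment bias, and it determines the entire tree.

Theorem \ref{thm:one} is proved in \ref{app:one}, in a form that tolerates a small fraction of exceptional patterns. In \ref{app:main} we reduce the other results to that form. The reduction depends on a lemma about monomials in pattern probabilities, proved in \ref{app:key}. That lemma is the only source of the factor $n^3$, and it would be interesting to know whether this factor can be removed.

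\appendix

\section{Non-identifiability for the symmetric 2-state model}\label{app:M2}

\begin{proof}[Proof of Proposition \ref{prop:M2}]
Write the states as $\pm1$. The M2 distributions are the leaf marginals of the distributions proportional to $\exp(\sum_{uv}K_{uv}h_uh_v)$, where $h_u$ is the state at node $u$, the sum is over edges, and all couplings $K_{uv}$ are positive. We use the star-triangle relation \citep{Baxter},
$$\sum_{h=\pm1}e^{h(K_1y_1+K_2y_2+K_3y_3)}=\text{const}\cdot e^{J_1y_2y_3+J_2y_1y_3+J_3y_1y_2},$$
which is a bijection between positive triples $K$ and positive triples $J$. (Either side, once normalized, is determined by its three correlations. On either side these range over the positive triples in which each member exceeds the product of the other two.)

Let the three-taxon side be $((a_1,a_2),a_3)$, with $a_3$ attached at the node $v$. Apply the relation at the parent of $a_1$ and $a_2$. For some $J>0$, it shows that $p(x)e^{-Jx_{a_1}x_{a_2}}$ is proportional to an M2 distribution $q$ on the tree in which $a_1,a_2,a_3$ are all attached to $v$.

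Now take any $J'>0$ and apply the relation in reverse to $v,a_1,a_3$. It shows that $q(x)e^{J'x_{a_1}x_{a_3}}$ is proportional to an M2 distribution $p'$ on the tree with side $((a_1,a_3),a_2)$. Filters proportional to $e^{-Jx_{a_1}x_{a_2}}$ and $e^{-J'x_{a_1}x_{a_3}}$ turn $p$ and $p'$ into $q$.
\end{proof}

\section{Identifiability from one unfiltered taxon}\label{app:one}

We first fix notation for the rest of the paper. Given a binary tree $T$, assign an arbitrary complex $k\times k$ matrix $M_e$ to each edge, and set
$$p(x)=\sum_h\prod_{e=uv}M_e(h_u,h_v),$$
where $h$ runs over extensions of $x$ to all nodes. Let $X_T$ be the Zariski closure of the set of these arrays. It is an irreducible cone defined over $\QQ$. Positive non-singular matrices give multiples of GM$k$ distributions, and every GM$k$ distribution arises in this way, so these multiples are dense in $X_T$. Counting their parameters,
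$$\dim X_T\le d:=k+k(k-1)(2n-3).$$

Call $p\in X_T$ \emph{generic} if it lies in no proper subvariety defined over $\QQ$. A generic array arises from matrices whose entries are algebraically independent. A distribution arising from generic GM$k$ parameters has a scalar multiple that is a generic array.

Fixing the state of a taxon $a$ gives a \emph{slice} of $p$. It lies in $X_{T-a}$, where $T-a$ is the tree induced on the other taxa, because the fixed leaf contributes a diagonal matrix that can be absorbed into an edge. That diagonal matrix can be the identity, so slicing is a dominant map. Hence slices of generic arrays are generic.

Direct an edge $e$ toward one of its sides. For a pattern $z$ on that side, the \emph{message} $\mu_z\in\CC^k$ is the part of the sum above involving $e$ and the edges beyond it, as a function of the state at the tail of $e$. If $e$ leads to a leaf, the messages are the columns of $M_e$. Otherwise
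\begin{equation}\label{eq:mess}
\mu_z=M_e(\alpha_{z_1}\circ\beta_{z_2}),
\end{equation}
where $z=(z_1,z_2)$, the vectors $\alpha_{z_1}$ and $\beta_{z_2}$ are messages on the next two edges, and $\circ$ is the entrywise product. For the edge directed away from a taxon $a$, the messages are the vectors $p(\cdot,z)$ obtained by letting the state of $a$ vary.

Call the matrices \emph{regular} if they are invertible and no message has a zero entry. Matrices with algebraically independent entries are regular. So are GM$k$ parameters on any tree, once we resolve it using identity matrices.

We write $u\sim v$ if $u$ is a non-zero multiple of $v$. A family of vectors in $\CC^k$ is in \emph{general position} if any $k$ of them are independent. Recall that if $A$ and $A'$ are invertible and $Av\sim A'v$ for $k+1$ vectors $v$ in general position, then $A\sim A'$.

\begin{lem}\label{lem:gp}
If the matrices have algebraically independent entries, the messages on each directed edge are in general position.
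\end{lem}

\begin{proof}
This is clear for an edge leading to a leaf. Otherwise take $k$ distinct patterns $z=(z_1,z_2)$. It is enough to find one choice of matrices making their messages independent. At most $k$ distinct $z_1$ occur, and by induction their messages can be made independent. By changing the matrix on their edge we can then make them any vectors we like, and similarly for the $z_2$.

Take distinct positive numbers $t_1,\dots,t_k$. Let the $i$th of the vectors $\alpha$ be $(t_h^{\,i})_h$ and the $j$th of the vectors $\beta$ be $(t_h^{\,kj})_h$, where $0\le i,j<k$. The $k$ products $(t_h^{\,i+kj})_h$ have distinct exponents, so they form a non-singular generalized Vandermonde matrix.
\end{proof}

\begin{lem}\label{lem:config}
Let $T$ and $T'$ be binary, let $p\in X_T$ be generic, and let $p'$ arise from regular matrices on $T'$. Fix a taxon $a$. Suppose that for some invertible $A$,
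$$p'(\cdot,z)\sim A\,p(\cdot,z)$$
for all but a fraction $1/(8k^3)$ of the patterns $z$ on the other taxa. Then $T=T'$, and $p'(\cdot,z)=\lambda(z)A\,p(\cdot,z)$ for all $z$, where $\lambda$ is a local product.
\end{lem}

\begin{proof}
Root both trees at $a$. If $T\ne T'$, they disagree on a rooted triple \citep{SS}. So there are taxa $b_1,b_2,b_3$ on which $T$ induces $((b_1,b_3),b_2)$ and $T'$ induces $((b_1,b_2),b_3)$. Since the exceptional fraction is less than $k^{-3}$, we can fix the states of all taxa other than $a,b_1,b_2,b_3$ so that none of the remaining $k^3$ patterns $z$ is exceptional.

Let $R_{jl}$ be the $k\times k$ slice of $p$ with $b_2$ in state $j$ and $b_3$ in state $l$, with rows indexed by the state of $a$ and columns by that of $b_1$. It is invertible by Lemma \ref{lem:gp}. Put
$$\chi_l=(R_{1l}^{-1}R_{2l})_{11}\,(R_{2l}^{-1}R_{1l})_{11}.$$
The corresponding slices of $p'$ are $R'_{jl}=AR_{jl}G_{jl}$ with $G_{jl}$ diagonal and invertible, so they give the same numbers $\chi_l$. The shape of $T'$ gives a factorization $R'_{jl}=B_lN_j$. Therefore $\chi_1=\chi_2$.

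On the other hand, the shape of $T$ gives $R_{jl}=B\diag(w_j)M\diag(v_l)U$, where the matrices $B,M,U$ and vectors $w_j,v_l$ have algebraically independent entries. With $H_l=M\diag(v_l)U$ and $\Delta=\diag(w_1)^{-1}\diag(w_2)$,
$$\chi_l=(H_l^{-1}\Delta H_l)_{11}\,(H_l^{-1}\Delta^{-1}H_l)_{11}.$$
Specialize to $M=U^{-1}$ and $v_1=(1,\dots,1)$, so that $\chi_1=1$. Then $H_2$ may be any invertible diagonalizable matrix. Taking $H_2=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)\oplus I$ gives $\chi_2=(\Delta_{11}+\Delta_{22})^2/(4\Delta_{11}\Delta_{22})$, which is not identically 1. So $\chi_1\ne\chi_2$ for generic $p$. This contradiction shows $T=T'$.

\smallskip

For the second assertion, let
$$\eta_s=\frac1{2k^3}\prod_{i=2}^{s-1}(1-2^{1-i})>\frac1{8k^3}.$$
Consider an edge directed away from $a$ with $s$ taxa beyond it, and let $\mu_z,\mu'_z$ be its messages for $p,p'$. We claim that if $\mu'_z\sim A\mu_z$ for some invertible $A$ and all but a fraction $\eta_s$ of the $z$, then this holds for all $z$, and the factor of proportionality is a local product. The edge at $a$ then gives the lemma.

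If $s\le2$ there are too few patterns for any to be exceptional, and the claim is trivial. Let $s\ge3$, and suppose the next two edges have $s_1\ge s_2$ taxa beyond them, so $s_1\ge2$. Using \eqref{eq:mess} and absorbing the two edge matrices into $A$, the hypothesis reads $\alpha'_{z_1}\circ\beta'_{z_2}\sim A(\alpha_{z_1}\circ\beta_{z_2})$, or
$$\alpha'_{z_1}\sim A_{z_2}\alpha_{z_1},\qquad A_{z_2}=\diag(\beta'_{z_2})^{-1}A\diag(\beta_{z_2}).$$
For some $z_2$ this fails for at most a fraction $\eta_s\le\eta_{s_1}$ of the $z_1$. Write $P$ for that $A_{z_2}$. By induction $\alpha'_{z_1}=\lambda_1(z_1)P\alpha_{z_1}$ for all $z_1$, with $\lambda_1$ a local product.

Call $z_2$ \emph{rich} if $(z_1,z_2)$ is non-exceptional for at least $k+1$ values of $z_1$. The fraction of $z_2$ that are not rich is at most $\eta_s/(1-k^{1-s_1})\le\eta_{s_2}$. In particular at least $k$ are rich. For rich $z_2$, Lemma \ref{lem:gp} gives $A_{z_2}\sim P$, that is,
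$$A\diag(\beta_{z_2})P^{-1}\sim\diag(\beta'_{z_2}).$$
The vectors $\beta_{z_2}$ with $z_2$ rich span $\CC^k$, so $A\diag(\beta)P^{-1}$ is diagonal for every $\beta$. It therefore equals $\diag(Q\beta)$ for an invertible matrix $Q$, and
$$A(\alpha\circ\beta)=P\alpha\circ Q\beta\quad\text{for all }\alpha,\beta\in\CC^k.$$
Also $\beta'_{z_2}\sim Q\beta_{z_2}$ for rich $z_2$. By induction $\beta'_{z_2}=\lambda_2(z_2)Q\beta_{z_2}$ for all $z_2$, with $\lambda_2$ a local product. The claim follows, with factor $\lambda_1\lambda_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Equality of the filtered distributions gives $p'(\cdot,z)\sim p(\cdot,z)$ for every $z$. Apply Lemma \ref{lem:config}, with $A=I$, to a generic multiple of $p$ and each binary resolution of $T'$. Every resolution equals $T$, so $T'=T$, and $p'/p$ is a local product.
\end{proof}

\section{Identifiability under unknown filters}\label{app:main}

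Let $\Gamma_T$ be the space of complex functions of patterns spanned by the functions of single taxa and, if $k=2$, the functions of single cherries of $T$. It is defined over $\QQ$, and $\dim\Gamma_T\le kn$. For $\ell\in\ZZ^{[k]^n}$ write $p^\ell=\prod_xp(x)^{\ell(x)}$. The \emph{corank} of a subgroup of $\ZZ^{[k]^n}$ is $k^n$ minus its rank. The proof of the following lemma is deferred to \ref{app:key}.

\begin{lem}\label{lem:key}
There is $c_0>0$, depending only on $k$, such that the following holds for all large $n$. Let $p\in X_T$ be generic, and let $\Lambda\subseteq\ZZ^{[k]^n}$ be a subgroup orthogonal to $\Gamma_T$, of corank at most $c_0k^n/n^3$. Then the field $\QQ(p^\ell:\ell\in\Lambda)$ has transcendence degree $d-\dim\Gamma_T$.
\end{lem}

From it we derive an algebraic form of the main theorem. Set $c_1=c_0/(2k)$. Throughout this appendix $n$ is large in terms of $k$.

\begin{prop}\label{prop:alg}
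Let $p\in X_T$ and $p'\in X_{T'}$ be generic. Suppose the ratios $r(x)=p'(x)/p(x)$ generate a group of rank at most $D=c_1k^n/n^3$. Then $T=T'$ and $r$ is a local product.
\end{prop}

The idea is to treat one column of one leaf matrix of $T$ as a variable, and all other parameters of $T$ as constants. Lemma \ref{lem:key} will show that a whole slice of $p'$ is then essentially constant too. What remains is a comparison of two families of linear forms, which the next lemma carries out.

\begin{lem}\label{lem:val}
Let $F\subseteq\CC$ be algebraically closed. Let $\{\mu_z\}$ and $\{\nu_z\}$ be families in $F^k$ in general position, with a common finite index set of size at least $2k(D'+1)+k$. Let $m,m'\in\CC^k$, with the entries of $m$ linearly independent over $F$. Suppose the numbers
$$\rho_z=\frac{m'\cdot\nu_z}{m\cdot\mu_z}$$
are non-zero and generate a group of rank at most $D'$. Then there is an invertible complex matrix $B$ such that $\nu_z=\rho_zB\mu_z$ for all but at most $2k(D'+1)$ indices $z$.
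\end{lem}

\begin{proof}
Let $v$ be a discrete valuation of the field $F(m,m')$ that is trivial on $F$. We have $v(m\cdot\mu_z)\ge\min_hv(m_h)$ for all $z$. The inequality is strict for at most $k-1$ indices, since the $m_h$ are $F$-linear combinations of any $k$ of the numbers $m\cdot\mu_z$. The same holds for $m'$ and the $\nu_z$. So the vector $(v(\rho_z))_z$ is a constant vector plus a vector $e_v$ with at most $2k$ non-zero entries.

The vectors $(v(\rho_z))_z$ are orthogonal to every multiplicative relation among the $\rho_z$. As $v$ varies, they therefore span a space of dimension at most $D'$, and the $e_v$ span one of dimension at most $D'+1$. Choosing a basis from among the $e_v$, we see that they are all supported in one set of at most $2k(D'+1)$ indices. Let $G$ be the complement of this set.

For $z,z'\in G$ we have $v(\rho_z/\rho_{z'})=0$ for every $v$. An element transcendental over $F$ has non-zero value for some such $v$, so $\rho_z/\rho_{z'}\in F$. Thus for some $t\ne0$ and non-zero $f_z\in F$,
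$$m'\cdot\nu_z=tf_z\,(m\cdot\mu_z)\qquad(z\in G).$$
Solving $k$ of these equations gives $m'=tNm$, with $N$ an invertible matrix over $F$. Then $m\cdot(N^T\nu_z-f_z\mu_z)=0$ for $z\in G$, and so $N^T\nu_z=f_z\mu_z$. Take $B=(tN^T)^{-1}$.
\end{proof}

\begin{lem}\label{lem:fiber}
Assume the hypotheses of Proposition \ref{prop:alg}. Let $K$ be a side of $T'$ with three or four taxa, and $Z$ its complement. Let $a\in K$, let $j$ be a state, and let $y$ be a pattern on $K\smallsetminus\{a\}$. Then for some invertible $A$,
$$p'(\cdot,y,z)=r(j,y,z)\,A\,p(\cdot,y,z)$$
for all but a fraction $1/(8k^3)$ of the patterns $z$ on $Z$.
\end{lem}

\begin{proof}
Let $p$ arise from matrices with algebraically independent entries, with $M_a$ on the edge leading to $a$. Let $m$ be column $j$ of $M_a$, and let $F\subset\CC$ be the algebraic closure of the field generated by all the other matrix entries. Then $p(\cdot,y,z)=M_a^T\mu_z$, with vectors $\mu_z\in F^k$ in general position.

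Choose a state $i\ne j$, and let $p_i,p'_i,r_i$ be the slices in which $a$ has state $i$. The entries of $p_i$ lie in $F$, and $p'_i$ is generic in $X_S$, where $S=T'-a$. Let $\Lambda_0$ be the group of all integer vectors orthogonal to $\Gamma_S$, and let $\Lambda=\{\ell\in\Lambda_0:r_i^\ell=1\}$. Both have corank at most $D+kn$, so Lemma \ref{lem:key} applies to both on the tree $S$. The monomials $(p'_i)^\ell$ with $\ell\in\Lambda_0$ are therefore algebraic over the field generated by those with $\ell\in\Lambda$. The latter equal $p_i^\ell\in F$. Hence
$$(p'_i)^\ell\in F\quad\text{for all }\ell\in\Lambda_0.$$

Since $\Lambda_0$ is a direct summand of the integer lattice, the homomorphism $\ell\mapsto(p'_i)^\ell$ from $\Lambda_0$ to $F^*$ extends to the whole lattice. This gives an array $f$ with entries in $F^*$ such that $(p'_i/f)^\ell=1$ for all $\ell\in\Lambda_0$. Again because $\Lambda_0$ is a direct summand, $p'_i/f$ is the exponential of an element of $\Gamma_S$. Both $K\smallsetminus\{a\}$ and $Z$ are sides of $S$ with at least two taxa, so no cherry of $S$ meets both. Thus
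$$p'(i,y',z)=\gamma_K(y')\,\gamma(z)\,f(y',z),$$
where the values of $\gamma$ generate a group of rank at most $kn$.

Arrange $p'$ as a matrix with rows indexed by patterns on $K$ and columns by patterns on $Z$. It has rank $k$, and by Lemma \ref{lem:gp} any $k$ of its rows are independent, as are any $k$ of its columns. Choose distinct patterns $y_1,\dots,y_k$ on $K\smallsetminus\{a\}$, and put $\nu_z=(f(y_l,z))_l\in F^k$. Then the $\nu_z$ are in general position, and
$$p'(\cdot,y,z)=\gamma(z)E\nu_z$$
for an invertible matrix $E$. If $m'$ is row $j$ of $E$, then
$$\frac{m'\cdot\nu_z}{m\cdot\mu_z}=\frac{r(j,y,z)}{\gamma(z)}.$$
Apply Lemma \ref{lem:val} with $D'=D+kn$, and take $A=EB(M_a^T)^{-1}$. The exceptional fraction is at most $2k(D'+1)/k^{n-4}$, which tends to 0 as $n$ grows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
Choose an edge of $T'$ with at least three taxa on each side. Within each of these two sides choose a minimal side with at least three taxa. This gives disjoint sides $K_1,K_2$ of $T'$, each with three or four taxa. By Lemma \ref{lem:fiber}, and Lemma \ref{lem:config} applied to slices, $T$ and $T'$ agree after deleting all but any one taxon of $K_1$. The same holds for $K_2$.

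Root both trees at a taxon $b_0\notin K_1\cup K_2$. Let $a,a'\in K_1$ and $b\notin K_1\cup\{b_0\}$. At most one of $a,a',b,b_0$ lies in $K_2$, so $T$ induces $aa'|bb_0$, as $T'$ does. Hence $K_1$ is a side of $T$. The two trees agree on $K_1\cup\{b_0\}$, and they agree when $K_1$ is reduced to a single taxon. So $T=T'$.

Now let $\mu_z,\mu'_z$ be the messages on the edge directed away from $K_1$, and let $x$ denote a pattern on $K_1$. In Lemma \ref{lem:fiber}, $p(\cdot,y,z)$ and $p'(\cdot,y,z)$ are invertible linear images of $\mu_z$ and $\mu'_z$. So for each $x$ there is an invertible $A_x$ with $\mu'_z=r(x,z)A_x\mu_z$ for most $z$. By Lemma \ref{lem:config}, applied for one $x$, we have $\mu'_z=\lambda(z)A\mu_z$ for all $z$, where $\lambda$ is a local product. General position gives $A_x\sim A$, so for each $x$ the quantity $r(x,z)/\lambda(z)$ takes a single value at most $z$. It is also a ratio of two linear forms in $\mu_z$. As these $\mu_z$ span $\CC^k$, the forms are proportional, and the quantity does not depend on $z$ at all.

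Thus $r$ is a function of the pattern on $K_1$ times a local product. The same holds with $K_2$ in place of $K_1$. Fixing the states outside $K_1$ in this second factorization shows that the function of $K_1$ is a local product too.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:num}]
Let $c=c_1/3$. If the filtered distributions are equal, then $w$ and $w'$ have the same zeros, and elsewhere $p'/p$ is a constant multiple of $w/w'$. So the entries of $p'/p$ generate a group of rank at most $2ck^n/n^3+1$. This remains true after rescaling $p$ and $p'$ to be generic arrays, and Proposition \ref{prop:alg} applies.

Now suppose $k\ge3$ and only $p$ is generic. Replace $T'$ by any binary resolution. Here $\Gamma=\Gamma_T$ does not depend on the tree. Let $\Lambda$ consist of the $\ell$ orthogonal to $\Gamma$ with $p^\ell=(p')^\ell$. By Lemma \ref{lem:key} these monomials generate a field $F_0\subseteq\QQ(p')$ of transcendence degree $d-\dim\Gamma$.

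Multiply $p'$ by functions of single taxa whose values are algebraically independent over $\QQ(p')$, obtaining $p''\in X_{T'}$. Then $F_0\subseteq\QQ(p'')$, and the entries of $p''$ have transcendence degree $\dim\Gamma$ over $\QQ(p')$. So $\QQ(p'')$ has transcendence degree at least $d$, and $p''$ is generic. The rank has grown by at most $kn$, so Proposition \ref{prop:alg} applies to $p$ and $p''$. Every resolution of the original tree therefore equals $T$, and $p'/p$ is a local product.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
There are finitely many choices of trees $T\ne T'$ and of level sets for $w$ and $w'$. Fix one. Let $\Lambda$ consist of the integer vectors that vanish at the excluded patterns and sum to zero on each level set. Its corank is at most $2ck^n/n^3$, and equality of the filtered distributions implies $p^\ell=(p')^\ell$ for all $\ell\in\Lambda$.

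The pairs of complex values of the free GM$k$ parameters that satisfy these equations, with no entry of $p$ or $p'$ zero, form a constructible set over $\QQ$. Take a generic point of one of its finitely many components over $\QQ$. By Proposition \ref{prop:alg}, one of the two parameter vectors at that point satisfies a non-zero polynomial over $\QQ$, which then vanishes on the whole component. Remove the zero sets of these finitely many polynomials.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:guide}]
Let $J$ be any set of $s$ taxa, and put all other taxa in state 1. On the resulting $k^s$ patterns every parsimony score is at most $s$, so a filter of the stated kind takes at most $(s+1)^{k-1+j}$ values. It vanishes only at noninformative patterns, of which there are at most $(s+1)^{k-1}$. For large $s$ these numbers are far smaller than $c_1k^s/s^3$. So if two filtered distributions are equal, Proposition \ref{prop:alg} applies to the slices, and the trees agree on $J$. As $J$ was arbitrary they agree on every quartet, and are equal.
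\end{proof}

\section{Monomials in pattern probabilities}\label{app:key}

It remains to prove Lemma \ref{lem:key}. The lemma rules out unexpected intersections of $X_T$ with cosets of subtori, of the kind studied by \citet{BMZ}. We prove it by degenerating a tangent space, as is often done in computing dimensions of secant varieties and Hadamard products \citep{Draisma,CMS}. Our degeneration concentrates the tangent space on a small set of patterns, which is selected by a random additive hash function in the manner of \citet{CW}.

Write $\Gamma=\Gamma_T$. The letters $C$ and $\eta$ denote positive constants depending only on $k$, which may change from line to line.

\subsection*{The tangent space at a star}

Root $T$ at an internal node each of whose branches has at most $n/2$ taxa. A \emph{clade} is the set of taxa below an edge. A clade is \emph{small} if it is a single taxon, or if $k=2$ and it is a cherry.

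We label hidden states by the \emph{colors} $0,\dots,k-1$. Let $\Sigma$ consist of the $k$ constant colorings of the taxa, together with the colorings $(i;A,j)$ that give color $j$ to a clade $A$ and color $i\ne j$ to all other taxa. Then $|\Sigma|=d$.

For each taxon $a$, choose a basis $u_a^0,\dots,u_a^{k-1}$ of the functions on $[k]$, with $u_a^0=1$ and all values of modulus 1. For a coloring $\sigma$ put $u^\sigma(x)=\prod_au_a^{\sigma(a)}(x_a)$. We write $u^i$ when $\sigma$ is the constant $i$, and set $g=u^1$ and $g_a=u_a^1$. The $u^\sigma$ are independent, so
$$W=\operatorname{span}\{u^\sigma:\sigma\in\Sigma\}$$
has dimension $d$.

Put the identity matrix on each internal edge, and the matrix with rows $u_a^i$ on the edge to $a$. Then scale the rows of one leaf matrix by non-zero numbers $\epsilon_i$. This gives
\begin{equation}\label{eq:star}
p=\sum_i\epsilon_iu^i.
\end{equation}
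Differentiating with respect to the entries of each matrix shows that the image of the differential of the parameterization at this point is $W$, whatever the $\epsilon_i$. In particular $\dim X_T=d$.

The function $u^0$ and the $u^\sigma$ with $\sigma=(0;A,j)$, $A$ small, span $\Gamma$. In the same way $u^1$ and the $u^\sigma$ with $\sigma=(1;A,j)$, $A$ small, span $g\Gamma$. Let $\Sigma^*$ be the set of all other non-constant colorings in $\Sigma$. Then $W=g\Gamma\oplus V$, where
$$V=\Gamma\oplus\operatorname{span}\{u^i:i\ge2\}\oplus\operatorname{span}\{u^\sigma:\sigma\in\Sigma^*\}.$$

\begin{lem}\label{lem:level}
There is $c_0>0$ such that the following holds for large $n$. For any space $L$ of functions of patterns with $\dim L\le c_0k^n/n^3$, we can choose the bases $u_a$ and a level set $Y=\{x:g(x)=\zeta\}$, $|\zeta|=1$, so that
\begin{enumerate}
\item[(i)] no non-zero element of $V$ vanishes on $Y$, and
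\item[(ii)] no non-zero element of $L$ is supported on $Y$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:key}, assuming Lemma \ref{lem:level}]
Let $L\supseteq\Gamma$ be the complex space orthogonal to $\Lambda$, whose dimension is the corank of $\Lambda$. Consider matrices for which $p$ has no zero entry and the differential has rank $d$. Let $U$ be the image of the differential, divided entrywise by $p$.

The variety $X_T$ is preserved by multiplication by a function of one taxon. If $k=2$ it is also preserved by multiplication by a function of a cherry, since $2\times2\times2$ arrays of rank two are dense. Hence $\Gamma\subseteq U$. By the Jacobian criterion, the transcendence degree we seek is the generic value of $d-\dim(U\cap L)$. So we must show that generically $U\cap L=\Gamma$.

Suppose not. The condition $\dim(U\cap L)>\dim\Gamma$ is closed in the Grassmannian, so it holds for every such $U$, and for all their limits. Take the bases and $\zeta$ of Lemma \ref{lem:level}. In \eqref{eq:star} let $\epsilon_0=-\epsilon$ with $|\epsilon|>1$, let $\epsilon_1=1$, and let the other $\epsilon_i$ tend to 0. The condition then holds for
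$$\frac{W}{g-\epsilon}=\Gamma\oplus\frac{V}{g-\epsilon}.$$
Since $\Gamma\subseteq L$, there is a unit vector $\tau_\epsilon\in V$ with $\tau_\epsilon/(g-\epsilon)\in L$. Let $\epsilon\to\zeta$ along a sequence for which $\tau_\epsilon$ converges to some $\tau\in V$. Then
$$\frac{\zeta-\epsilon}{g-\epsilon}\,\tau_\epsilon\longrightarrow\mathbf 1_Y\,\tau,$$
so $\mathbf 1_Y\tau\in L$. This function is non-zero by (i), which contradicts (ii).
\end{proof}

\subsection*{Test functions}

On a level set of $g$, a function cannot be told apart from its multiples by powers of $g$. We must therefore separate the $2k-2$ expressions in $H=H_+\cup H_-$, where
$$H_+=\{u^j:j\ne0\},\qquad H_-=\{u^j/g:j\ne1\}.$$
We regard $h\in H$ as a formula. It gives a function $h_a$ at each taxon $a$, and a function $h_A=\prod_{a\in A}h_a$ for each clade $A$. At each taxon, both $H_+$ and $H_-$ give bases of the space $\bar E$ of functions on $[k]$ modulo constants.

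\begin{lem}\label{lem:two}
If $k\ge3$, there are two bases $u_a,u_b$ as above such that the $2k-2$ tensors $h_a\otimes h_b$, $h\in H$, are independent in $\bar E\otimes\bar E$.
\end{lem}

\begin{proof}
The condition is Zariski open, and points with coordinates of modulus 1 are Zariski dense. So we may drop the condition on moduli. Let $P_a$ be the matrix whose rows express $H_-$ in terms of $H_+$ at $a$, and define $P_b$ similarly.

Let $f$ be a function on $[k]$ with distinct positive values, so that any $k$ distinct powers of $f$ are independent. Take $u_a=(1,f,f^3,f^5,\dots)$. Then $H$ gives $2k-2$ distinct non-zero powers of $f$, any $k-1$ of which are independent in $\bar E$. Hence neither $P_a$ nor $P_a^{-1}$ has a zero entry. Take $u_b=(1,f,f^2,f^3,\dots)$. Then $u_b^2/g_b=g_b$, so $P_b$ has a zero entry.

A dependence among the tensors is an equation $\diag(\alpha)=P_a^T\diag(\beta)P_b$ with $\beta\ne0$. The column space of the right side contains a row of $P_a$, which has no zero entry. So $\diag(\alpha)$ is invertible, and hence so is $\diag(\beta)$. Then $P_b=\diag(\beta)^{-1}(P_a^T)^{-1}\diag(\alpha)$ has no zero entry, a contradiction.
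\end{proof}

For $k\ge3$, assign one of these two \emph{reference bases} to each taxon, so that every cherry receives both. For $k=2$, use a single reference basis with $g_a(1)\ne\pm g_a(2)$, so that $1,g_a,g_a^{-1}$ are pairwise independent. Fix short closed arcs of the unit circle around the values of the reference functions $u_a^i$, $i\ge1$, such that all these independence properties hold whenever the values lie in the arcs. From now on we use only such bases.

Let $\mathcal B$ consist of the $u^i$ with $i\ge2$ and the Fourier characters of $(\ZZ/k)^n$ that lie in $\Gamma$. These characters form an orthonormal basis of $\Gamma$, and each depends on at most two taxa. Then
$$\Phi=\mathcal B\cup\{u^\sigma:\sigma\in\Sigma^*\}$$
is a basis of $V$ whose members have modulus 1.

A function $g^tu^\sigma$ is a product over the taxa of monomials in $u_a^1,\dots,u_a^{k-1}$. We say that two such functions \emph{differ} at $a$ if these monomials have different exponents, and that they are \emph{distant} if they differ at $n/4$ or more taxa. For this purpose a Fourier character is treated as $u^0$. We write $\av f$ for the average of $f$ over all patterns.

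\begin{lem}\label{lem:test}
For each $\sigma\in\Sigma^*$ there is a set $J$ of at most four taxa, and a function $\theta$ of their states with $|\theta|\le C$, such that
$$\psi_\sigma=\theta\cdot\prod_{a\notin J}\overline{u_a^{\sigma(a)}}$$
has the following properties. First, $\av{\psi_\sigma u^\sigma}=1$. Second, if $\phi\in\Phi$, $t\in\ZZ$ and $(t,\phi)\ne(0,u^\sigma)$, then either $\av{\psi_\sigma g^t\phi}=0$ or $g^t\phi$ is distant from $u^\sigma$.
\end{lem}

\begin{proof}
Choosing $\theta$ amounts to choosing a linear functional on functions of the states in $J$. Those below come from finitely many linear problems that are non-degenerate throughout the compact arcs, so they are uniformly bounded. Let $\sigma=(i;A,j)$.

\smallskip\noindent
\emph{Case 1: Neither color 0 nor color 1 is given to more than $3n/4$ taxa.} For $t\ne0$, the functions $g^t\phi$ and $u^\sigma$ can agree at $a$ only if $t=1$ and $\sigma(a)=1$, or $t=-1$ and $\sigma(a)=0$. So they are distant.

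For $t=0$, let $J$ contain one taxon from each of the four subtrees adjacent to the edge above $A$. If $A$ is a single taxon, use that taxon and one from each of the two adjacent subtrees. No other member of $\Sigma$ agrees with $\sigma$ on $J$. At each $a\in J$ apply the member of the dual basis corresponding to $u_a^{\sigma(a)}$. The resulting $\psi_\sigma$ takes the value 1 on $u^\sigma$ and annihilates every other $u^{\sigma'}$ with $\sigma'\in\Sigma$, and hence also $\Gamma$.

\smallskip\noindent
\emph{Case 2: $i\in\{0,1\}$ and $|A|<n/4$.} Here $u^\sigma=g^ih_A$ for some $h\in H$, and $A$ is not small. Suppose $g^t\phi$ is not distant from $u^\sigma$. Then it agrees with $g^i$ at more than $n/2$ taxa. Since clades have at most $n/2$ taxa, it follows that $g^{t-i}\phi$ either is a Fourier character in $\Gamma$ or has the form $h'_{A'}$, with $h'\in H$. Moreover $(h',A')=(h,A)$ only when $(t,\phi)=(0,u^\sigma)$. After dividing by $g^i$, we therefore need a functional that does not annihilate $h_A$, but annihilates $\Gamma$ and every other $h'_{A'}$.

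Choose taxa $a_1,a_2$, one in each of the two clades immediately below $A$. If $k\ge3$, choose them with different reference bases. This is possible since either $A$ is a cherry or one of those two clades contains a cherry. Our functional will factor through $\bar E\otimes\bar E$ at $a_1,a_2$. It then annihilates $\Gamma$, and each $h'_{A'}$ with $A'\not\supseteq A$.

If $k\ge3$, use Lemma \ref{lem:two} to choose it at $a_1,a_2$ so that it annihilates $h'_{a_1}\otimes h'_{a_2}$ for all $h'\ne h$, but not for $h'=h$. If $k=2$, then $A$ contains a third taxon $a_3$, where we annihilate $h_{a_3}^{-1}$ but not $h_{a_3}$.

Only the $h_{A'}$ with $A'\supsetneq A$ remain. If there are any, they all contain the sister clade of $A$. At one taxon $b$ of that clade, annihilate $h_b$ but not the constants. Finally, normalize.
\end{proof}

\subsection*{A random level set}

\begin{proof}[Proof of Lemma \ref{lem:level}]
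Let $R=\lceil2c_0k^n/n^3\rceil$, with $c_0$ to be chosen. Choose every value of every $u_a^i$, $i\ge1$, independently and uniformly from the $R$th roots of unity in its arc. Choose $\zeta$ independently and uniformly from all $R$th roots of unity.

For fixed bases, the $R$ possible sets $Y$ are disjoint, so at most $\dim L\le R/2$ of them support a non-zero element of $L$. Thus (ii) holds with probability at least $1/2$. We show that (i) holds with probability at least $3/4$.

For a function $f$ define
$$\av f_Y=R\av{\mathbf 1_Yf}=\sum_{-R/2<t\le R/2}\zeta^{-t}\av{g^tf}.$$
Consider the $O(n^2)$ pairs $(\psi,\phi)$ of the two forms $(\psi_\sigma,\phi)$ with $\phi\in\Phi$, and $(\bar e,\phi)$ with $e,\phi\in\mathcal B$. Let $\delta_{\psi\phi}$ be 1 for the pairs $(\psi_\sigma,u^\sigma)$ and $(\bar e,e)$, and 0 otherwise. Averaging over $\zeta$ gives
\begin{equation}\label{eq:parseval}
\EE\,|\av{\psi\phi}_Y-\delta_{\psi\phi}|^2={\sum_t}'\ \EE\,|\av{\psi g^t\phi}|^2,
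\end{equation}
where the term $t=0$ is omitted if $\delta_{\psi\phi}=1$.

To bound the terms, let $\omega$ be one of the random values. Summing a geometric series gives $|\EE\,\omega^s|\le C/|s|$ for $0<|s|\le R/2$. For large $R$ we also have $|\EE\,\omega^s|\le1-\eta$ in this range. This follows from the first bound when $|s|$ is large. For each remaining $s$ the expectation converges to the average of a non-constant character over an arc, which has modulus less than 1.

Now $\psi g^t\phi$ is a bounded function of at most six taxa, times a monomial $m_a$ in the $u_a^i$ at each other taxon. These monomials are independent of one another. The $k$ values of $m_a$ are also independent, so
$$\EE\,|\av{m_a}|^2\le\frac1k+\Big(1-\frac1k\Big)\max_{l\in[k]}|\EE\,m_a(l)|^2.$$

If $|t|>n$, the exponent of $g_a$ in $m_a$ is within 1 of $t$. Each factor is then at most $1/k+C/n^2$, and the term in \eqref{eq:parseval} is at most $Ck^{-n}$.

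If $|t|\le n$, then either the term is zero or at least $n/4-6$ of the monomials $m_a$ are non-trivial. For pairs of the first form this is Lemma \ref{lem:test}. For pairs of the second form, $g^t\phi$ and $e$ differ at every taxon, unless $t=0$ and both are Fourier characters, in which case they are orthogonal. A non-trivial monomial has some exponent that is non-zero modulo $R$, as $R$ is much larger than $n$. So the term is at most $Ce^{-\eta n}$.

Let $\Delta^2$ be the sum of $|\av{\psi\phi}_Y-\delta_{\psi\phi}|^2$ over all the pairs. We have shown that
$$\EE\,\Delta^2\le Cn^2\big(Rk^{-n}+ne^{-\eta n}\big).$$
Since $d=O(n)$, this is at most $1/(64d)$ if $c_0$ is small and $n$ is large. By Markov's inequality, $\Delta\le1/(4\sqrt d)$ with probability at least $3/4$.

Assume this bound, and suppose
$$\tau=\sum_{\sigma\in\Sigma^*}\xi_\sigma u^\sigma+\sum_{e\in\mathcal B}\gamma_ee$$
vanishes on $Y$. The equations $\av{\psi_\sigma\tau}_Y=0$ give, in Euclidean norm,
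$$\|\xi\|\le\Delta\,(\|\xi\|+\|\gamma\|).$$
The two sums defining $\tau$ have equal modulus on $Y$, and $1\in\mathcal B$, so
$$(1-\Delta)\|\gamma\|^2\le\Big\langle\Big|\sum_e\gamma_ee\Big|^2\Big\rangle_Y=\Big\langle\Big|\sum_\sigma\xi_\sigma u^\sigma\Big|^2\Big\rangle_Y\le(1+\Delta)\,d\,\|\xi\|^2.$$
Hence $\|\gamma\|\le2\sqrt d\,\|\xi\|$, and then $\|\xi\|\le3\sqrt d\,\Delta\|\xi\|\le\frac34\|\xi\|$. So $\xi=0$ and $\gamma=0$, which is (i).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2010)]{AHR} Allman, E.S., Holder, M.T., Rhodes, J.A., 2010. Estimating trees from filtered data: identifiability of models for morphological phylogenetics. J. Theor. Biol. 263, 108--119. arXiv:0905.4542.

\bibitem[Allman and Rhodes(2008)]{AR08} Allman, E.S., Rhodes, J.A., 2008. Identifying evolutionary trees and substitution parameters for the general Markov model with invariable sites. Math. Biosci. 211, 18--33.

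\bibitem[Baxter(1982)]{Baxter} Baxter, R.J., 1982. Exactly Solved Models in Statistical Mechanics. Academic Press.

\bibitem[Bombieri et~al.(2007)]{BMZ} Bombieri, E., Masser, D., Zannier, U., 2007. Anomalous subvarieties: structure theorems and applications. Int. Math. Res. Not. 2007.

\bibitem[Carter and Wegman(1979)]{CW} Carter, J.L., Wegman, M.N., 1979. Universal classes of hash functions. J. Comput. System Sci. 18, 143--154.

\bibitem[Chang(1996)]{Chang} Chang, J.T., 1996. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. Math. Biosci. 137, 51--73.

\bibitem[Cueto et~al.(2010)]{CMS} Cueto, M.A., Morton, J., Sturmfels, B., 2010. Geometry of the restricted Boltzmann machine. Contemp. Math. 516, 135--153.

\bibitem[Dai et~al.(2025)]{Dai} Dai, H., Qiu, Y., Ng, I., Dong, X., Spirtes, P., Zhang, K., 2025. Latent variable causal discovery under selection bias. arXiv:2512.11219.

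\bibitem[Draisma(2008)]{Draisma} Draisma, J., 2008. A tropical approach to secant dimensions. J. Pure Appl. Algebra 212, 349--363.

\bibitem[Evans and Didelez(2015)]{ED} Evans, R.J., Didelez, V., 2015. Recovering from selection bias using marginal structure in discrete models. UAI Workshop on Advances in Causal Inference.

\bibitem[Felsenstein(1992)]{Fel92} Felsenstein, J., 1992. Phylogenies from restriction sites: a maximum-likelihood approach. Evolution 46, 159--173.

\bibitem[Kagy and Sullivant(2025)]{KS} Kagy, B., Sullivant, S., 2025. Identifiability of large phylogenetic mixtures for many phylogenetic model structures. arXiv:2508.05832.

\bibitem[Lee et~al.(2024)]{LMZ} Lee, J.H., Mehrotra, A., Zampetakis, M., 2024. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. arXiv:2410.01656.

\bibitem[Lewis(2001)]{Lewis} Lewis, P.O., 2001. A likelihood approach to estimating phylogeny from discrete morphological character data. Syst. Biol. 50, 913--925.

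\bibitem[Nylander et~al.(2004)]{Nyl} Nylander, J.A.A., Ronquist, F., Huelsenbeck, J.P., Nieves-Aldrey, J.L., 2004. Bayesian phylogenetic analysis of combined data. Syst. Biol. 53, 47--67.

\bibitem[Poe and Wiens(2000)]{PW} Poe, S., Wiens, J.J., 2000. Character selection and the methodology of morphological phylogenetics. In: Phylogenetic Analysis of Morphological Data. Smithsonian Institution Press, pp. 20--36.

\bibitem[Rhodes and Sullivant(2012)]{RS} Rhodes, J.A., Sullivant, S., 2012. Identifiability of large phylogenetic mixture models. Bull. Math. Biol. 74, 212--231.

\bibitem[Semple and Steel(2003)]{SS} Semple, C., Steel, M., 2003. Phylogenetics. Oxford University Press.

\bibitem[Steel(1994)]{Steel} Steel, M., 1994. Recovering a tree from the leaf colourations it generates under a Markov model. Appl. Math. Lett. 7, 19--23.

\bibitem[Tamuri and Goldman(2017)]{TG} Tamuri, A., Goldman, N., 2017. Avoiding ascertainment bias in the maximum likelihood inference of phylogenies based on truncated data. bioRxiv 186478.

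\end{thebibliography}

\end{document}
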